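# The Minimax Reward of Learning Space Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2022) model a learned space partition as an $(\alpha,\eta)$-oracle, which spends samples to discard half of a candidate set and sometimes discards the optimum. They give a lower bound on the probability, called the reward, that repeated halving finds the optimum among $N$ candidates with $K$ samples. We study the best reward $R$ that any adaptive strategy can guarantee, including strategies that backtrack or restart. For parametric oracles ($\alpha=0$), we determine the exact exponent of $R$ at every budget of order $\log N$. We also show that $R\to\exp(-e^{-c})$ when $K=\eta n(\log n+c)$ and $n=\log_2N\to\infty$. For semi-parametric oracles ($0<\alpha<1$), we determine $R^\alpha$ asymptotically within a factor of 4 and find the exact exponential rate of failure. Halving with a suitable schedule attains all of these rates. The upper bounds come from an oracle that keeps the sorted posterior distribution deterministic.

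## 1 Introduction

Optimizers such as LA-MCTS (Wang et al., 2020) and LaMOO (Zhao et al., 2022) train a classifier on evaluated points and continue the search on its better side. To explain their efficiency, Zhao et al. consider an oracle that halves a set $S$ using $k$ samples and loses the optimum with probability at most $\exp(-k/(\eta|S|^\alpha))$. Their main theorem states that $T\le\log_2N$ successive halvings with total budget $K$ earn a reward of at least

$$
\frac{2^T}{N}\exp\Big(-\frac{TW_T}{K}\Big),\qquad W_T:=\eta N^\alpha\sum_{j=0}^{T-1}2^{-\alpha j}.\tag{1}
$$

Two questions remain. The first is how much (1) underestimates halving, and it has an elementary answer. The second is how much more a general strategy can earn. Halving never revisits a discarded point, whereas tree search does, and in noisy binary search such backtracking saves a factor of $\log\log N$ (Feige et al., 1994).

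In this paper we answer both questions. The table gives the budget needed for reward $1-\delta$, where $\alpha$, $\eta$ and $\delta\le1/2$ are fixed and $n=\log_2N\to\infty$.

| Oracle | Budget required by (1) | Optimal budget over all strategies |
|---|---|---|
| $\alpha=0$ | $\Omega(\eta n^2/\delta)$ | $\eta n\big(\log n-\log\log\frac1{1-\delta}+o(1)\big)$ |
| $0<\alpha<1$ | $\Omega(\eta N^\alpha n/\delta)$ | $\frac{\eta N^\alpha}{1-2^{-\alpha}}\log\frac{C}{1-(1-\delta)^\alpha}$, with $1-o(1)\le C\le4$ |

In particular, the factor $\log\log N$ cannot be removed in this model. Our main contribution is the upper bound on the reward, which covers arbitrary adaptive queries to arbitrary subsets.

## 2 Related Work

**Learned partitions.** Yang et al. (2021) bound the regret of search over a fixed partition, and Sunkara and Tripathy (2025) analyze learned partitions for multi-index functions. Hashimoto et al. (2018) optimize by repeated classification and bound progress by the number of mistakes made on the optimum. These results use different assumptions from the $(\alpha,\eta)$-oracle. Zhao et al. (2024) apply LaMOO to architecture search. We know of no earlier improvement of (1), and of no upper bound on the reward in this model.

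**Halving schedules.** Zhao et al. (2022) already derive the optimal allocation for a fixed number of halvings, in implicit form. Our explicit schedule for $\alpha>0$ uses geometrically decreasing error probabilities, as in median elimination (Even-Dar et al., 2006).

**Noisy search.** Noisy binary search takes $\Theta(\log N)$ queries at constant confidence (Feige et al., 1994), and sharp constants are known (Gu and Xu, 2023). Kaspi et al. (2018) let the noise depend on the size of the queried region. In these problems the searcher chooses the two sides of each question. Here the oracle chooses them, and it promises nothing about a set that misses the target.

**Tools.** We prescribe posteriors as in the splitting lemma of Aumann and Maschler (1995), and we use the theorem of Rado (1952) on majorization. Our construction adapts the weighted reservoir sampling of Chao (1982) and Cohen et al. (2011), where the multiset of adjusted weights is also deterministic. In our version, rejected items keep part of their weight.

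## 3 Learning Space Partitions: The Minimax Reward

### 3.1 Problem Setting

A function $f$ on a set $S_0$ of $N\ge2$ points has a unique minimizer $\mathbf x^*$. Let $0\le\alpha\le1$ and $\eta,K>0$. Logarithms are natural unless a base is shown.

**Definition 1** ($(\alpha,\eta)$-oracle; Zhao et al., 2022). A call consists of a set $S\subseteq S_0$ with $|S|\ge2$ and a sample count $k$. Its *strength* is $z:=k/(\eta|S|^\alpha)$. The oracle returns $S_{\rm good}\subseteq S$ with $|S_{\rm good}|\le|S|/2$. If $\mathbf x^*\in S$, then

$$
\Pr(\mathbf x^*\in S_{\rm good}\mid\text{the past})\ge1-e^{-z}.\tag{2}
$$

As in the proof of (1), sample counts are nonnegative reals. Our upper bounds also hold for integer counts, and rounding up our schedules costs at most $\log_2N$ additional samples.

A *strategy* makes finitely many calls, adaptively and possibly at random, with sample counts summing to at most $K$. It then outputs a point. It may also evaluate $f$ directly at up to $K$ points, free of charge. This allowance covers the case in which the oracle samples uniformly and shows its samples. The *minimax reward* is

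$$
R:=\sup_{\text{strategy}}\ \inf_{f,\ \text{oracle}}\ \Pr(\text{output}=\mathbf x^*).
$$

A *halving strategy* starts from a uniformly random subset of a chosen size and repeatedly replaces $S$ by $S_{\rm good}$. It stops after a chosen number of calls, or when at most one point remains, and outputs a uniform point of its last set. Its success probability is the reward in (1). All our lower bounds use halving strategies without direct evaluations.

Throughout, we write

$$
n:=\log_2N,\qquad 
W:=\begin{cases}\eta N^\alpha/(1-2^{-\alpha}),&\alpha>0,\\ \eta n,&\alpha=0,\end{cases}\qquad 
\kappa:=\frac KW,\qquad L:=\Big\lfloor1+K+\frac{3K}\eta\Big\rfloor .
$$

### 3.2 Rewards under optimal strategies

Let $\mathrm{kl}(x\|y):=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

**Theorem 1.** *Let $0<\alpha\le1$.*

*(a) For every integer $1\le m\le N$,*

$$
R^\alpha\ge(m/N)^\alpha\big(1-4e^{-\kappa(N/m)^\alpha}\big).
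$$

*(b) Suppose $L<N$ and put $\lambda:=(L/N)^\alpha$. Then $R^\alpha\le\rho$, where $\rho\in(\lambda,1)$ solves $\mathrm{kl}(\lambda\|\rho)=\kappa$.*

For the parametric case, let $\xi_*\approx3.40$ be the root in $(1,\infty)$ of $\xi\log\frac{2\xi}{1+\xi}=\log(1+\xi)$. Put $z_*:=\log(1+\xi_*)\approx1.48$ and

$$
g(z):=\begin{cases}\frac12e^{z/\xi_*},&0\le z\le z_*,\\ 1-e^{-z},&z\ge z_*.\end{cases}
$$

**Theorem 2.** *Let $\alpha=0$.*

*(a) We have $R\ge\frac12g(\kappa)^n$, and $R\ge g(\kappa)^n$ if $\kappa\ge z_*$.*

*(b) Suppose $L<N$ and put $\ell:=\log_2(N/L)$. Then*

$$
R\le g\Big(\frac{K/\eta+\xi_*\log L}{\ell}\Big)^{\ell}\le L^2g(\kappa)^n .
$$

**Corollary 1.** *Fix $\alpha$ and $\eta$, and let $N\to\infty$.*

*(a) Let $0<\alpha<1$, $K\to\infty$ and $K=o(N)$. Then*

$$
\frac14-o(1)\le\frac{R^\alpha}{1-e^{-\kappa}}\le1+o(1),\qquad e^{-(1+o(1))\kappa}\le1-R^\alpha\le4e^{-\kappa}.
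$$

*If also $\kappa(K/N)^\alpha\to0$, then $1-R^\alpha\ge(1-o(1))e^{-\kappa}$.*

*(b) Let $\alpha=0$. If $\kappa$ is fixed, then $R=N^{\log_2g(\kappa)+o(1)}$. If $K=\eta n(\log n+c)$ with $c$ fixed, then $R\to\exp(-e^{-c})$.*

All proofs are in Appendix A.

**Remarks.** The bound (1) is loose for every $T\ge1$. Giving each call strength $z=K/W_T$ already earns $2^TN^{-1}(1-e^{-z})^T$, and $-\log(1-e^{-z})<1/z$. The theorems show how far such improvements can go in each regime.

*Non-parametric models ($\alpha=1$).* Since $\mathrm{kl}(\lambda\|\rho)\ge(\sqrt\rho-\sqrt\lambda)^2$, we have $R=O(K/N)$ for fixed $\eta$ and $K\ge1$. No strategy beats random search by more than a constant factor.

*Semi-parametric models ($0<\alpha<1$).* For $1\ll K\le W$, the reward has order $K^{1/\alpha}/N$. The strategy attaining it first discards points at random and then halves what remains. At fixed $\kappa$ the reward is bounded away from zero, while (1) is polynomially small in $N$.

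*Parametric models ($\alpha=0$).* A budget of order $\log N$ can beat the baseline $1/N$, but it leaves the reward of every strategy polynomially small. Constant reward requires, and is attained with, $(1+o(1))\eta\log_2N\,\log\log N$ samples.

### 3.3 Extension to Multi-Objective Optimization

Let $\Omega_P$ be the Pareto set. Suppose (2) holds for each Pareto point of $S$ whenever $|S|\ge2|\Omega_P|$. Start from $S_0$ and halve until fewer than $2|\Omega_P|$ points remain.

For $\alpha>0$, the error probabilities in the schedule of Theorem 1(a) sum to at most $4e^{-\kappa}/\alpha$. For $\alpha=0$, calls of strength $\kappa$ give a sum of at most $ne^{-\kappa}$. By a union bound, all of $\Omega_P$ survives with probability at least $1-\delta$ when $\kappa=\log\frac{4|\Omega_P|}{\alpha\delta}$ or $\kappa=\log\frac{n|\Omega_P|}{\delta}$, respectively. Our upper bounds cover $|\Omega_P|=1$. We do not claim that the dependence on $|\Omega_P|$ is optimal.

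## 4 A Hard Oracle for Adaptive Strategies

We draw $\mathbf x^*$ uniformly and let the oracle decide what its posterior distribution will be after each call, up to a permutation. We then show that a potential of this posterior grows essentially no faster than the number of samples spent.

**Profiles and moves.** A *profile* is a vector $\mu_1\ge\dots\ge\mu_N>0$ with sum 1. We number the points in order of decreasing mass, and identify an unsorted vector with its profile. Let $F_\mu(u)$ be the sum of the $u$ largest entries, interpolated linearly on $[0,N]$.

A vector $\nu$ *majorizes* a vector $\mu$ of the same length and sum if $F_\nu\ge F_\mu$. Rado's theorem states that $\mu$ is then the mean of some random permutation of $\nu$.

**Definition 2** (Move). Fix a set $S$ of size $2b$ and a strength $z$. A *move* from $\mu$ to $\nu$ is a random pair $(\mu',G)$, where $\mu'$ is a permutation of $\nu$ and $G\subset S$ has size $b$, such that

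$$
\mathbb E\mu'=\mu,\qquad \mathbb E\big[\mu'_x\,\mathbb I[x\notin G]\big]\le e^{-z}\mu_x\quad\text{for all }x\in S.\tag{3}
$$

Its *cost* is $\eta(2b)^\alpha z$.

By Rado's theorem, applied conditionally on $(\mu',G)$, a move to $\nu$ gives a move to any profile that majorizes $\nu$.

**Lemma 1.** *Consider a class of profiles containing the uniform one. Suppose a move within the class is specified for every member, every nonempty $S$ of even size and every $z>\log2$. If $L<N$, then $R\le\sup F_\mu(L)$. The supremum is over profiles reached from the uniform one by at most $L-1$ specified moves of total cost at most $K$.*

**Draining.** For $B\subseteq\{r+1,\dots,N\}$, define $\mathrm{Dr}^z_{r,B}\mu$ as follows. Multiply the entries in $B$ by $e^{-z}$, and multiply the first $r$ entries by the common factor that restores the sum.

**Lemma 2.** *If $|S|=2b$ and $B$ consists of the last $b$ points of $S$, there is a move from $\mu$ to $\mathrm{Dr}^z_{b,B}\mu$.*

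**The potential for $\alpha>0$.** Let $Q_0$ and $Q_\mu$ be the laws on $[0,N]$ with distribution functions $(u/N)^\alpha$ and $F_\mu(u)^\alpha$. Put $\Phi(\mu):=W\cdot\mathrm{KL}(Q_0\|Q_\mu)$.

**Lemma 3.** *The move of Lemma 2 increases $\Phi$ by at most its cost.*

**The potential for $\alpha=0$.** The exact answer needs a finer potential and a more careful move. Put $t_\xi:=\log_2(1+1/\xi)$, $t_*:=t_{\xi_*}$ and

$$
\|\mu\|_t:=\max_{u\in\{1,\dots,N\}}F_\mu(u)\Big(\frac Nu\Big)^t,\qquad
\Psi(\mu):=\xi_*\log\|\mu\|_1+\int_{\xi_*}^\infty\log\|\mu\|_{t_\xi}\,d\xi .
$$

In this notation $\|\mu\|_1=N\mu_1$. Always $\|\mu\|_t\ge1$, with equality for small $t$, so $\Psi$ is finite. Both potentials vanish at the uniform profile.

Call $\mu$ *normal with front $a$* if $\mu_1=\dots=\mu_a$ and the points $(\log u,\log F_\mu(u))$, $u=a,\dots,N$, lie on a concave curve with slopes at most $t_*$. The uniform profile is normal with front $N$.

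**Lemma 4.** *Let $\mu$ be normal with front $a$, let $|S|=2b$, and let $z>\log2$. There is a move to a normal profile $\tilde\nu$ with front $a'\le a$ such that*

$$
\Psi(\tilde\nu)\le\Psi(\mu)+z+\xi_*\log(1+1/a')\,\mathbb I[a'<a].
$$

## 5 Conclusion

We replaced the one-sided bound of Zhao et al. (2022) by two-sided bounds on the minimax reward. For parametric oracles they give the exact exponent and limit law. For semi-parametric oracles they give the exact failure rate, and a factor of 4 remains in the bounds on $R^\alpha$ and $1-R^\alpha$.

The upper bounds concern the worst oracle allowed by Definition 1. Tree search may well help on particular problems, but a proof of better rates must use more than the guarantee (2).

## A Proofs

For a call of strength $z$, write $\epsilon:=e^{-z}$ and $p:=1-\epsilon$. We omit the subscript of $F_\mu$ when the profile is clear.

### A.1 The hard oracle

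**Proof of Lemma 1.** Draw $\mathbf x^*$ uniformly and let $f(x)=\mathbb I[x\ne\mathbf x^*]$. First consider an auxiliary run in which every direct evaluation returns 1. The oracle stores a vector $\mu$, initially uniform, and answers a call as follows.

1. If $p\le1/3$, it returns a uniform subset of $S$ of size $\lfloor|S|/2\rfloor$.
2. Otherwise, if $|S|$ is odd, it *sets aside* the first point of $S$ in a fixed order and continues with the remaining even set.
3. If $p\le1/2$, it returns a uniform half of the even set.
4. If $p>1/2$, it draws $(\mu',G)$ from the law of the specified move, reweighted by $\mu'_{\mathbf x^*}/\mu_{\mathbf x^*}$. It returns $G$ and stores $\mu'$.

By (3), the reweighted law is a probability law, and (2) holds unless $\mathbf x^*$ is set aside. By Bayes' rule, the stored vector is the posterior of $\mathbf x^*$ given the strategy's coins, all answers and all stored vectors.

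A call with $p>1/3$ uses more than $\eta\log(3/2)>\eta/3$ samples. Hence there are at most $\lfloor3K/\eta\rfloor\le L-1$ such calls, and the moves cost at most $K$ in total.

Form the list of evaluated points, points set aside, and the output. It has at most $L$ members and is determined by the information just conditioned on. It therefore contains $\mathbf x^*$ with probability at most $\sup F_\mu(L)$.

The real oracle follows the same rules until it is about to set aside $\mathbf x^*$. From that call on, it returns $S\cap\{\mathbf x^*\}$. It satisfies Definition 1 for every $\mathbf x^*$. The real and auxiliary runs agree until $\mathbf x^*$ is evaluated or set aside, so success in the real run implies that $\mathbf x^*$ is on the auxiliary list. Finally, the worst-case success probability is at most the average over $\mathbf x^*$. ∎

**Proof of Lemma 2.** We use a *reservoir procedure*. Its input is a reservoir of $b$ points, each of mass at least $\max_{y\in B}\mu_y$, and increments $d_1,\dots,d_b\ge0$ with sum $p\mu(B)$. Regard the reservoir masses as attached to $b$ slots, and process the points $y\in B$ in order of decreasing mass.

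To process $y$, add $d_j\mu_y/\mu(B)$ to slot $j$ for each $j$, and create an exit slot of mass $\epsilon\mu_y$. This transfers mass from the smallest of $b+1$ entries to the others, so the new masses majorize the old ones. By Rado's theorem, we can assign the $b+1$ points to these slots at random while preserving the conditional mean mass of every point. The point in the exit slot leaves and keeps that mass.

Start with the reservoir $S\setminus B$, and let $G$ be the final reservoir. Means are preserved throughout. A point $x$ can leave only while some $y$ with $\mu_y\le\mu_x$ is processed, so it leaves with mass at most $\epsilon\mu_x$. Thus (3) holds.

Choose $d_j=p\mu(B)\mu_j/F(b)$. The procedure adds these increments to the entries of $S\setminus B$. Adding them instead to the entries $1,\dots,b$, in order, gives a majorizing vector, because the sum of the $u$ largest entries is subadditive. That vector is $\mathrm{Dr}^z_{b,B}\mu$. ∎

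### A.2 The case $\alpha>0$

**Proof of Lemma 3.** Put

$$
\omega(u):=\frac{W\alpha u^{\alpha-1}}{N^\alpha},\qquad \beta(u):=\frac{uF'(u)}{F(u)},\qquad D(u):=u\log\frac{F(u)}u-\int_0^u\log F'(v)\,dv.
$$

For integer $u$, the quantity $D(u)/u$ is the log ratio of the arithmetic and geometric means of the $u$ largest entries. We have $D=0$ on $[0,1]$ and $D'=\beta-1-\log\beta$.

The density ratio $dQ_0/dQ_\mu$ equals $\beta^{-1}(NF/u)^{-\alpha}$. Also $(u\omega)'=\alpha\omega$ and $u(\log(NF/u))'=\beta-1$. Integrating by parts twice gives

$$
\Phi=\int_0^N\omega\Big(-\log\beta-\alpha\log\frac{NF}u\Big)du=\int_0^N\omega D'\,du=\omega(N)D(N)+\int_0^N(-\omega')D\,du.\tag{4}
$$

Follow the path $s\mapsto\mathrm{Dr}^s_{b,B}\mu$ for $0\le s\le z$, and let a dot denote $d/ds$. The entries are affine in $e^{-s}$, so their order changes finitely often. The first $b$ entries remain the largest. We claim that, between changes of order,

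$$
\dot D(u)\le\min\{(u-b)_+,\,b\}.\tag{5}
$$

For $u\le b$ we have $\dot D(u)=0$, since the entries involved are scaled by a common factor.

Let $u>b$, and let the entry of current rank $j$ occupy the interval $(j-1,j]$. Let $c\le u-b$ be the length that $B$ occupies in $[0,u]$. Let $M$ be the current mass of $B$, and $M_u$ the part of it to the right of $u$. Then $\dot F(u)=M_u$. Entries of $B$ have logarithmic derivative $-1$, and the first $b$ entries have logarithmic derivative $M/F(b)$. Hence

$$
\dot D(u)=c+\frac{uM_u}{F(u)}-\frac{bM}{F(b)}.
$$

Because the entries are sorted,

$$
M_u\le\frac{b-c}{u}F(u)\qquad\text{and}\qquad M_u\le\frac{b-c}{b}M.
$$

The first inequality gives $\dot D(u)\le b$ and $M_u\le F(u)$. The second gives $(b+c)M_u\le bM$. Therefore

$$
\dot D(u)\le c+(u-b-c)\frac{M_u}{F(u)}\le u-b,
$$

which proves (5). Since $\omega'\le0$, (4) and (5) give $\dot\Phi\le\int_b^{2b}\omega\,du=\eta(2b)^\alpha$. Integrate over $s$. ∎

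**Proof of Theorem 1.** (a) Put $\kappa_m:=\kappa(N/m)^\alpha$. We may assume $\kappa_m>\log4$. Define

$$
x:=\alpha\log2,\qquad q:=e^{-x},\qquad \epsilon_0:=\exp\Big(\frac{x}{e^x-1}-\kappa_m\Big)<1.
$$

Start from a uniform subset of size $m$, and give call $j=0,1,\dots$ the strength $z_j=\log(1/\epsilon_0)+jx$. Continue until at most one point remains. The number of samples is at most

$$
\eta m^\alpha\sum_{j\ge0}q^jz_j=\frac{\eta m^\alpha\kappa_m}{1-q}=K.
$$

The initial set contains $\mathbf x^*$ with probability $m/N$. Two applications of Bernoulli's inequality give

$$
\Big(\frac{NR}{m}\Big)^\alpha\ge\prod_{j\ge0}(1-\epsilon_0q^j)^\alpha\ge(1-\epsilon_0)^{\alpha/(1-q)}\ge1-\frac{\alpha\epsilon_0}{1-q}=1-C(x)e^{-\kappa_m},
$$

where $C(x)=\dfrac{x\,e^{x/(e^x-1)}}{(1-e^{-x})\log2}$. Since $(\log C)'=\frac1x-\frac{x}{4\sinh^2(x/2)}\ge0$, we have $C(x)\le C(\log2)=4$.

(b) Apply Lemma 1 to the class of all profiles, with the moves of Lemma 2. By Lemma 3, every profile reached satisfies $\mathrm{KL}(Q_0\|Q_\mu)\le\kappa$. The data-processing inequality for the event $[0,L]$ gives $\mathrm{kl}(\lambda\|F_\mu(L)^\alpha)\le\kappa$. Hence $F_\mu(L)^\alpha\le\rho$. ∎

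### A.3 The case $\alpha=0$

We first record some facts about the constants. The function $\xi\log\frac{2\xi}{1+\xi}-\log(1+\xi)$ has derivative $\log\frac{2\xi}{1+\xi}>0$ for $\xi>1$. It equals $\log(27/32)<0$ at 3 and $\log(1.6^4/5)>0$ at 4. Since $\xi t_\xi$ increases with $\xi$, it follows that

$$
3<\xi_*<4,\qquad t_*<\tfrac12,\qquad \xi_*t_*<4\log_2\tfrac54<1.3.\tag{6}
$$

On $[0,z_*]$, the function $\log g$ is the tangent at $z_*$ to the concave function $\log(1-e^{-z})$. So $\log g$ is concave and continuously differentiable, and $g(z)\ge1-e^{-z}$. For $\frac12\le\pi<1$,

$$
g^{-1}(\pi)=\xi_*\log(2\pi)+\int_{\xi_*}^\infty\log\max\{1,\pi2^{t_\xi}\}\,d\xi.\tag{7}
$$

Indeed, the integral vanishes for $\pi\le g(z_*)=\xi_*/(1+\xi_*)$. For larger $\pi$, both sides have derivative $\pi/(1-\pi)$ with respect to $\log\pi$.

**Lemma 5.** *Let $\mu$ be normal with front $a\le r$, and let $B\subseteq\{r+1,\dots,N\}$ with $|B|\le r$. Then*

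$$
\Psi(\mathrm{Dr}^z_{r,B}\mu)-\Psi(\mu)\le z\log_2(1+|B|/r).
$$

*Proof.* Assume $B\ne\emptyset$ and put $\nu:=\mathrm{Dr}^z_{r,B}\mu$.

*Step 1: restricting the maxima.* Let $C_t(\mu)$ be the maximum of $F_\mu(u)(N/u)^t$ over integers $r\le u\le N$. We claim that

$$
\|\nu\|_t\le\|\mu\|_t\,C_t(\nu)/C_t(\mu).
$$

The right side is at least $C_t(\nu)$, which bounds the terms of $\|\nu\|_t$ with $u\ge r$. For $u<r$ we have $F_\nu(u)=\theta F_\mu(u)$, where $\theta:=F_\nu(r)/F_\mu(r)$. If $F_\mu(u)u^{-t}\le F_\mu(r)r^{-t}$, the term at $u$ is again at most $C_t(\nu)$. Otherwise, since $\log F_\mu$ is concave in $\log u$ on the integers, $C_t(\mu)$ is attained at $r$. Then $\theta\le C_t(\nu)/C_t(\mu)$, and the claim follows.

Since also $\nu_1/\mu_1=\theta$, the increase of $\Psi$ is at most that of

$$
\Lambda:=\xi_*\log F(r)+\int_{\xi_*}^\infty\log C_{t_\xi}\,d\xi .
$$

It suffices to prove $\dot\Lambda\le\log_2(1+|B|/r)$ along the path $\mathrm{Dr}^s_{r,B}\mu$, between changes of order. From now on, $\mu$ and $F$ refer to the current profile, and $B$ is identified with its current set of ranks.

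*Step 2: the derivative.* Initially $F(u)\le F(r)(u/r)^{t_*}$ for integers $u\ge r$. This persists along the path, since $F(u)$ gains no more than $F(r)$ does.

Let $H$ be the least majorant of the values $F(r),\dots,F(N)$ such that $\log H$ is concave in $\log u$. It agrees with $F$ at integer breakpoints $r=v_0<\dots<v_I=N$. On the $i$th piece $[v_{i-1},v_i]$, it is proportional to $u^{t_i}$, where $t_i:=t_{\xi_i}$ and $\xi_*\le\xi_1<\dots<\xi_I$. Put $\xi_0:=0$.

For $\xi_j<\xi<\xi_{j+1}$, the unique maximizer in $C_{t_\xi}$ is $v_j$. For $\xi>\xi_I$ it is $N$. Moreover, $\dot F(v_j)=\mu(B\cap(v_j,N])$. The integrand of $\Lambda$ is uniformly Lipschitz in $s$ and vanishes for large $\xi$, uniformly on the path. We may therefore differentiate under the integral and obtain

$$
\dot\Lambda=\sum_{i=1}^Ic_i\,\mu\big(B\cap(v_{i-1},v_i]\big),\qquad c_i:=\sum_{j=0}^{i-1}\frac{\xi_{j+1}-\xi_j}{F(v_j)}.
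$$

Define $E(u):=c_iH(u)-\xi_i$ on the $i$th piece. Then $E$ is continuous, $E(r)=0$, and $uE'=t_i(\xi_i+E)$ on that piece.

Let $b_i:=|B\cap(v_{i-1},v_i]|$. These points have total mass at most $H(v_{i-1}+b_i)-H(v_{i-1})$, because the entries are sorted. Thus

$$
\dot\Lambda\le\sum_{i=1}^I\big(E(v_{i-1}+b_i)-E(v_{i-1})\big).\tag{8}
$$

*Step 3: comparison with a single power.* Let $E_\xi(u):=\xi((u/r)^{t_\xi}-1)$. This function is concave in $u$, solves $uE_\xi'=t_\xi(\xi+E_\xi)$, and satisfies $E_\xi(2r)=1$. For $0\le x\le1$, the value

$$
E_\xi(r2^x)=\xi\big((1+1/\xi)^x-1\big)
$$

is nondecreasing in $\xi$ and at most $x$.

Let $J$ be the last index $i$ with $v_{i-1}\le2r$. Put $\bar E_i:=E_{\xi_{\min(i,J)}}$ for $i\ge1$, and $\bar E_0:=0$. Then $\bar E_{i-1}\le\bar E_i$ on $[r,v_{i-1}]$. On the $i$th piece,

$$
u\bar E_i'\ge t_i(\xi_i+\bar E_i).
$$

For $i\le J$ this is an equality. For $i>J$ it holds because $\bar E_i\ge1$ on the piece, and $t_\xi(\xi+y)$ decreases in $\xi$ for every $y\ge1$.

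Consequently $(\bar E_i-E)u^{-t_i}$ is nondecreasing on the $i$th piece. By induction on $i$, we get $E\le\bar E_i$ there, and hence also $E'\le\bar E_i'$.

Put $s_i:=r+b_1+\dots+b_i\le v_i$. By concavity of $\bar E_i$, the $i$th term of (8) is at most

$$
\bar E_i(s_i)-\bar E_i(s_{i-1})\le\bar E_i(s_i)-\bar E_{i-1}(s_{i-1}).
$$

The sum telescopes to $E_{\xi_J}(r+|B|)\le\log_2(1+|B|/r)$. ∎

**Lemma 6.** *Let $\mu$ be a profile, $1\le b<r\le N$ and $b/r\le\pi<1$. Form $\nu$ by redistributing the mass $P:=F_\mu(r)$ of the first $r$ entries, so that $b$ of them share $\pi P$ equally and the other $r-b$ share the rest equally. Then, for $0<t\le1$,*

$$
\|\nu\|_t\le\max\{1,\pi(r/b)^t\}\,\|\mu\|_t .
$$

*Proof.* Let $\theta$ denote the maximum in the statement. The sum of the $i$ largest new entries is linear in $i$ on $[0,b]$ and on $[b,r]$. It is at most the concave function $\theta P(i/r)^t$ at $i=0,b,r$, and hence for all $i$.

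A nonempty set of $i$ new and $j$ unchanged entries therefore has mass at most $\theta(P(i/r)^t+Q)$, where $Q:=F_\mu(r+j)-P\le jP/r$. We claim that

$$
P\Big(\frac ir\Big)^t+Q\le(P+Q)\Big(\frac{i+j}{r+j}\Big)^t.
$$

The left side minus the right side is nondecreasing in $Q$. At $Q=jP/r$, the claim is Hölder's inequality $i^tr^{1-t}+j\le(i+j)^t(r+j)^{1-t}$. Finally, $P+Q\le\|\mu\|_t((r+j)/N)^t$, so the set has mass at most $\theta\|\mu\|_t((i+j)/N)^t$. ∎

**Proof of Lemma 4.** We first find a move to a profile $\nu$ with $\Psi(\nu)\le\Psi(\mu)+z$, and restore normality in Step 4. If $b\ge a$, the move of Lemma 2 has this property by Lemma 5. In Steps 1–3 we assume $b<a$ and measure mass in units of $\mu_1$.

*Step 1: the new profile.* Let $r:=\max\{b,|S\cap\{1,\dots,a\}|\}$, and let $B$ be the last $2b-r$ points of $S$. Then $|B|\le r\le a$, and $B$ lies beyond the front. By normality,

$$
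\mu_x\le t_*<\tfrac12\quad(x\in B),\qquad \mu(B)\le a\big((1+|B|/a)^{t_*}-1\big).\tag{9}
$$

Put $\Delta:=p\mu(B)$, $P:=r+\Delta$ and $\sigma:=\log_2(r/b)\in[0,1]$. Define

$$
\nu^{(1)}:=\mathrm{Dr}^z_{a,B}\mu,\qquad \nu^{(2)}:=\mathrm{Dr}^z_{r,B}\mu.
$$

If $r=b$, let $\nu:=\nu^{(2)}$. Otherwise, obtain $\nu$ from $\nu^{(2)}$ by the redistribution of Lemma 6 with $\pi=p^\sigma$. This is allowed because $p>1/2$ gives $p^\sigma\ge b/r$.

*Step 2: there is a move to $\nu$.* For $r=b$ this is Lemma 2, so let $r>b$. As a function of $p\in[\frac12,1]$, the quantity $1-p^\sigma$ is convex, with endpoint values $1-b/r$ and 0. Hence $1-p^\sigma\le2\epsilon(1-b/r)$. Using $r\le2b$ and $2\mu(B)\le2b-r$, we obtain

$$
(1-p^\sigma)P+\epsilon\mu(B)\le\epsilon\big(2(r-b)+2\mu(B)\big)\le\epsilon r.\tag{10}
$$

Relabel the $r$ front points of $S$ by a uniformly random permutation. Let the last $r-b$ of them leave, sharing the mass $(1-p^\sigma)P$ equally. The other $b$ share the remaining mass $r-(1-p^\sigma)P$ equally. Every one of the $r$ points still has mean mass 1.

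By (10), each of the $b$ retained points has mass at least $pr/b>1/2$. By (9), we may use them as the reservoir in the proof of Lemma 2, and we process $B$ with equal increments. The result is a permutation of $\nu$ with mean $\mu$. Let $G$ be the final reservoir.

Points of $B$ satisfy (3) as before. The total mass that leaves is the left side of (10). By symmetry, each of the $r$ front points accounts for at most $\epsilon$ of it in expectation, so these points also satisfy (3).

*Step 3: the increase of $\Psi$.* Put $y:=|B|/a$ and $y_0:=|B|/r$, so that $y\le y_0\le1$. Lemma 5 gives

$$
\Psi(\nu^{(1)})-\Psi(\mu)\le z\log_2(1+y).\tag{11}
$$

Lemma 6 gives $\|\nu\|_t\le\max\{1,p2^t\}^\sigma\|\nu^{(2)}\|_t$. By (7),

$$
\Psi(\nu)-\Psi(\nu^{(2)})\le\sigma g^{-1}(p)\le\sigma z.\tag{12}
$$

We next show that

$$
\Psi(\nu^{(2)})-\Psi(\nu^{(1)})\le z\log_2\frac{1+y_0}{1+y}.\tag{13}
$$

If $y=y_0$, the two profiles coincide, so assume $0<y<y_0$. Apply Lemma 6 to $\nu^{(1)}$, with $(r,a)$ in place of $(b,r)$ and $\pi=(r+\Delta)/(a+\Delta)$. The function $(u+\Delta)/\sqrt u$ increases for $u\ge\Delta$, and $\Delta\le r$. So the factor in Lemma 6 equals 1 for all $t\le1/2$, and only the first term of $\Psi$ can increase. The left side of (13) is thus at most

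$$
\xi_*\log\frac{1+\Delta/r}{1+\Delta/a},
$$

which is increasing in $\Delta$.

By (9), $\Delta\le\gamma|B|$, where

$$
\gamma:=\frac{p\,h(y)}{\xi_*},\qquad h(y):=\xi_*\frac{(1+y)^{t_*}-1}{y}=\xi_*t_*\int_0^1(1+sy)^{t_*-1}ds .
$$

The function $h$ is convex and decreasing, with $h(0)<1.3$ and $h(1)=1$. With $w:=1-y$, this gives $1\le h(y)\le1+0.3w$. By (6) we also have $\gamma\ge1/8$. Therefore

$$
\begin{aligned}
\xi_*\log\frac{1+\gamma y_0}{1+\gamma y}
&\le p(y_0-y)\frac{1+0.3w}{1+(1-w)/8}
\le p(y_0-y)\Big(1+\frac w4+\frac{w^2}{12}\Big)\\
&\le2p\,\frac{y_0-y}{1-y}\log\frac2{1+y}
\le2p\log\frac{1+y_0}{1+y}.
\end{aligned}
$$

The four inequalities use, in order:

- $\log(1+x)\le x$;
- $\frac18-\frac7{40}w+\frac1{12}w^2>0$, which holds because the discriminant is negative;
- the power series of $\log\frac2{1+y}=-\log(1-w/2)$;
- concavity of the logarithm.

Since $z=-\log(1-p)\ge2p\log2$ for $p\ge1/2$, this proves (13). As $1+y_0=2b/r$, the right sides of (11), (12) and (13) sum to $z$.

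*Step 4: restoring normality.* We return to the original units and treat both cases together. By construction, $\nu_1\ge\mu_1$ and no entry was multiplied by more than $\nu_1/\mu_1$. Since $\|\mu\|_{t_*}$ is attained at $a$,

$$
\|\nu\|_{t_*}\le a\nu_1(N/a)^{t_*}.\tag{14}
$$

Define

$$
\hat F(u):=\inf_{0<t\le t_*}\|\nu\|_t(u/N)^t .
$$

This function is concave and nondecreasing, and it is at least $F_\nu$ at the integers. Because $\|\nu\|_t=1$ for small $t$, we have $\hat F(N)=1$ and $\hat F(u)<1$ for $u<N$. So $\hat F$ is strictly increasing on $[0,N]$. Also, $\log\hat F$ is concave in $\log u$ with slopes at most $t_*$, so $\hat F(u)/u$ strictly decreases.

Let $a'$ be the largest integer in $[1,N]$ with $\hat F(a')/a'\ge\nu_1$. By (14), $\hat F(a)/a\le\nu_1$, so $a'\le a$. Define $\tilde\nu$ by

$$
F_{\tilde\nu}(u):=\min\{u\hat F(a')/a',\ \hat F(u)\},\qquad u=0,\dots,N.
$$

This profile is normal with front $a'$. It majorizes $\nu$, so there is a move to it. Moreover, $\|\tilde\nu\|_t\le\|\nu\|_t$ for all $t\le t_*$.

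If $a'=a$, then $\tilde\nu_1=\nu_1$. If $a'<a$, then $\tilde\nu_1\le\hat F(a'+1)/a'<(1+1/a')\nu_1$. This gives the stated bound on $\Psi(\tilde\nu)$. ∎

**Proof of Theorem 2.** (a) Start from $S_0$. If $\kappa\ge z_*$, use up to $\lfloor n\rfloor$ calls of strength $\kappa$. At most one point remains, and $\mathbf x^*$ survives with probability at least $g(\kappa)^n$.

If $\kappa<z_*$, use up to $T=\lfloor\kappa n/z_*\rfloor$ calls of strength $z_*$. Since $2(1-e^{-z_*})=e^{z_*/\xi_*}<2$, the reward is at least

$$
N^{-1}e^{Tz_*/\xi_*}\ge\tfrac12N^{-1}e^{\kappa n/\xi_*}=\tfrac12g(\kappa)^n.
$$

(b) Apply Lemma 1 to normal profiles, with the moves of Lemma 4. The strengths sum to at most $K/\eta$. The extra term in Lemma 4 is paid at most $L-1$ times, at distinct values of $a'$. Every profile reached therefore satisfies

$$
\Psi(\mu)\le\frac K\eta+\xi_*\sum_{i=1}^{L-1}\log\Big(1+\frac1i\Big)=\frac K\eta+\xi_*\log L .
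$$

Write $F_\mu(L)=\pi^\ell$. Since $L/N\le F_\mu(L)<1$, we have $\frac12\le\pi<1$. Taking $u=L$ and $u=N$ in the definition of the norm gives $\|\mu\|_t\ge\max\{1,\pi2^t\}^\ell$. By (7), $\Psi(\mu)\ge\ell g^{-1}(\pi)$, which proves the first inequality.

For the second, let $A(Z,v):=v\log g(Z/v)$. Concavity of $\log g$ gives $\partial_ZA\le1/\xi_*$ and $\partial_vA\ge\log g(0)=-\log2$. Hence

$$
A(K/\eta+\xi_*\log L,\ \ell)\le A(K/\eta,n)+\log L+(n-\ell)\log2=n\log g(\kappa)+2\log L.\qquad∎
$$

### A.4 Asymptotics

**Proof of Corollary 1.** (a) Taking $m=N$ in Theorem 1(a) gives $1-R^\alpha\le4e^{-\kappa}$. In particular, $R^\alpha>3/4$ when $\kappa\ge3$. When $\kappa<3$, take $m=\lfloor N(\kappa/3)^{1/\alpha}\rfloor$, which tends to infinity with $K$. This gives $R^\alpha\ge(1-o(1))\kappa/4$, and $\kappa\ge1-e^{-\kappa}$.

For the converse bounds, note that $\lambda\to0$ and $\lambda/\kappa=O(K^{\alpha-1})\to0$. Put $\kappa':=-\log(1-\rho)\ge\rho$. Expanding $\mathrm{kl}(\lambda\|\rho)=\kappa$ and using $(1-\lambda)\log(1-\lambda)\ge-\lambda$ gives

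$$
0\le\kappa'-\kappa\le\lambda\kappa'+\lambda\log(e\kappa'/\lambda).
$$

Dividing by $\kappa'$ shows that $\kappa'=(1+o(1))\kappa$. If $\lambda\kappa\to0$, the same display then gives $\kappa'-\kappa\to0$. The claims follow from

$$
R^\alpha\le1-e^{-\kappa'}\le(\kappa'/\kappa)(1-e^{-\kappa}).
$$

(b) For fixed $\kappa$ we have $L=O(n)$, so the bounds of Theorem 2 differ by a factor $O(n^2)=N^{o(1)}$.

For $\kappa=\log n+c$ we have $\log L=O(\log n)$ and $\ell=n-O(\log n)$. The argument of $g$ in the first bound of Theorem 2(b) is then $\log n+c+o(1)$. Both that bound and the lower bound $(1-e^{-c}/n)^n$ tend to $\exp(-e^{-c})$. ∎
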